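# Sharp Lower Bounds on the Loss-Independent Radius in Decision-Dependent Wasserstein Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fonseca and Junca robustify a stochastic program by placing a one-dimensional $p$-Wasserstein ball around the empirical law of each loss. These balls cover the true laws whenever the radius exceeds the $p$-Wasserstein distance between the empirical and the true distribution of the data. We determine how much smaller the radius can be if it must cover all Lipschitz losses simultaneously with confidence at least $4/5$. For $1<p<\infty$, $N$ independent observations and any distribution with finite $p$-th moment, the gain is at most $C_pN^{(p-1)/(2p^2)}$, where $C_p$ depends only on $p$. One fixed, compactly supported distribution attains this order in every dimension larger than $p$. For $p=2$ the largest gain is thus of order $N^{1/8}$. If the $2$-Wasserstein balls need only cover means and variances, it is of order $N^{1/4}$.

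**Keywords:** Robust optimization · Expectation constraints · Observable Wasserstein distance · Lower bounds.

## 1 Introduction

We consider the stochastic program

$$\min_{x\in\mathcal X}\ \Phi(x,F,\mathbb P)\quad\text{subject to}\quad \mathbb E_{\mathbb P}[G(x,\xi)]\ge\mu, \tag{1}$$

where $\mathcal X\subseteq\mathbb R^m$ and the risk $\Phi$ depends on the law of $F(x,\xi)$. The distribution $\mathbb P$ is known only through an independent sample $\widehat\xi_1,\dots,\widehat\xi_N$, with empirical distribution $\widehat{\mathbb P}_N$.

The standard Wasserstein approach guards against all distributions in a ball around $\widehat{\mathbb P}_N$, see [6]. Fonseca and Junca [7,8] instead use balls on the real line. These are centered at the empirical laws of $F(x,\xi)$ and $G(x,\xi)$, and their radii are $\varepsilon$ times the respective Lipschitz constants. Lemma 1 of [7] shows that the balls contain the true laws if $\varepsilon\ge W_p(\widehat{\mathbb P}_N,\mathbb P)$, which gives the out-of-sample guarantee in Lemma 2 of [7]. Since a large radius makes the robust constraint infeasible, it matters how much this condition can be relaxed.

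For restricted classes of losses, under suitable tail assumptions, radii of order close to $N^{-1/2}$ can suffice, see [3,10]. Our question concerns a radius that, like the one in [7, Lemma 1], works for every Lipschitz loss.

The relevant quantity is the observable Wasserstein distance $\theta_p$ of Lopes dos Santos, Mauri, Mio and Needham [12]. It satisfies $\theta_p\le W_p$, with equality for $p=1$ by Kantorovich–Rubinstein duality (see also [5]). Nguyen [14] gives two-atom measures with $\theta_2<W_2$. Reverse inequalities are known for linear losses, that is, for the max-sliced distance [4,15,19]. They are Hölder inequalities whose exponents deteriorate with the dimension. We know of no earlier sharp comparison between the sampling errors in $\theta_p$ and $W_p$ for $p>1$.

Throughout, $(\Xi,d)$ is a Polish metric space, for instance $\mathbb R^n$ with any norm. We write $\mathcal P_p(\Xi)$ for the distributions with finite $p$-th moment, $\mathbb Q[f]$ for $\int f\,d\mathbb Q$, and $\Pr$ for probability with respect to the sample.

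**Definition 1 (Wasserstein distance).** *For $\mathbb P,\mathbb Q\in\mathcal P_p(\Xi)$, $W_p(\mathbb P,\mathbb Q)$ is the infimum of $\|d\|_{L^p(\pi)}$ over the couplings $\pi$ of $\mathbb P$ and $\mathbb Q$. The same formula defines $W_\infty$.*

We use the following form of Kantorovich duality [17, Theorem 5.10(i)].

**Theorem 1.** *Let $c:\Xi\times\Xi\to[0,\infty)$ be continuous. The minimum of $\int c\,d\pi$ over the couplings of $\mathbb P$ and $\mathbb Q$ is attained. It equals the supremum of $\mathbb Q[v]-\mathbb P[u]$ over bounded continuous $u,v$ with $v(y)-u(x)\le c(x,y)$ for all $x,y$.*

Our contributions are the following. All concern confidence levels of at least $4/5$.

- For $1<p<\infty$ and every $\mathbb P\in\mathcal P_p(\Xi)$, a radius that covers all Lipschitz losses is at most a factor $C_pN^{(p-1)/(2p^2)}$ below the $W_p$ confidence radius. The constant depends on neither the dimension nor the distribution.
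- This order is attained by a fixed distribution on a curve in $\mathbb R^n$, for any $n>p$. For $p=2$ and $n=3$, the radius in [7, Lemma 1] has order $N^{-1/4}$, while the smallest covering radius has order $N^{-3/8}$.
- For $p=2$ and coverage of means and variances only, the largest possible gain has order $N^{1/4}$.

Section 2 formulates the problem and states the lower bounds. Sections 3 and 4 give the matching examples, and Section 5 concludes. The proofs are in Appendix A.

## 2 Problem formulation and main results

Fix $1<p<\infty$ and $\mathbb P\in\mathcal P_p(\Xi)$, and put

$$q:=\frac p{p-1},\qquad \kappa_p:=\frac1{2pq}=\frac{p-1}{2p^2}.$$

**Assumption 1 (Lipschitz).** *For each $x$, the functions $F(x,\cdot)$ and $G(x,\cdot)$ are Lipschitz with constants $\gamma_{x,F}>0$ and $\gamma_{x,G}>0$.*

Let $\mathbb P^{x,F}$ and $\widehat{\mathbb P}_N^{x,F}$ be the laws of $F(x,\xi)$ under $\mathbb P$ and $\widehat{\mathbb P}_N$, and likewise for $G$. With $\mathcal B$ denoting a closed $W_p$-ball of distributions on $\mathbb R$, the model of [7] is

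$$\min_{x\in\mathcal X}\ \sup_{\mathbb Q\in\mathcal B_{\varepsilon\gamma_{x,F}}(\widehat{\mathbb P}_N^{x,F})}\Phi(x,\zeta,\mathbb Q)\quad\text{subject to}\quad \inf_{\mathbb Q\in\mathcal B_{\varepsilon\gamma_{x,G}}(\widehat{\mathbb P}_N^{x,G})}\mathbb E_{\mathbb Q}[\zeta]\ge\mu. \tag{2}$$

If the balls contain the true laws, every feasible point of (2) is feasible for (1), and its robust objective bounds its true risk. When $\Phi$ is the mean or the variance, it is enough that each ball contains some law with the true mean and variance. Each of these two notions of coverage is measured by a distance.

**Definition 2.** *Let $\Lambda$ be the set of $1$-Lipschitz functions $f:\Xi\to\mathbb R$, and let $\sigma_{\mathbb Q}(f)$ be the standard deviation of $f$ under $\mathbb Q$. Define*

$$\theta_p(\mathbb Q,\mathbb P):=\sup_{f\in\Lambda}W_p(f_\#\mathbb Q,f_\#\mathbb P),$$

*and, for distributions with finite second moments,*

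$$\Gamma(\mathbb Q,\mathbb P):=\sup_{f\in\Lambda}\sqrt{(\mathbb Q[f]-\mathbb P[f])^2+(\sigma_{\mathbb Q}(f)-\sigma_{\mathbb P}(f))^2}.$$

**Lemma 1.** *We have $\theta_p\le W_p$ and $\Gamma\le\theta_2$. Moreover:*

1. *The ball $\mathcal B_{\varepsilon\gamma_{x,F}}(\widehat{\mathbb P}_N^{x,F})$ contains $\mathbb P^{x,F}$ for all $x$ and all $F$ satisfying Assumption 1 if and only if $\theta_p(\widehat{\mathbb P}_N,\mathbb P)\le\varepsilon$.*
2. *For $p=2$, all these balls contain a law with the mean and variance of $\mathbb P^{x,F}$ if and only if $\Gamma(\widehat{\mathbb P}_N,\mathbb P)\le\varepsilon$.*
3. *There is a single $F$, with $\mathcal X=\mathbb R$ and $\gamma_{x,F}\equiv1$, for which both equivalences already hold.*

For $\rho\in\{W_p,\theta_p,\Gamma\}$ and $0<\beta<1$, the smallest radius with confidence $1-\beta$ is

$$\varepsilon_N^{\rho}(\beta):=\min\{\varepsilon\ge0:\ \Pr(\rho(\widehat{\mathbb P}_N,\mathbb P)\le\varepsilon)\ge1-\beta\}.$$

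Thus $\varepsilon_N^{W_p}$ is the smallest radius that [7, Lemma 1] justifies, and $\varepsilon_N^{\theta_p}$ is the smallest that actually covers all Lipschitz losses.

### 2.1 General risk case

The main result holds for every distribution $\mathbb Q$, empirical or not.

**Theorem 2.** *For each $1<p<\infty$ there is a constant $C_p$ such that, for every Polish space $\Xi$, all $\mathbb P,\mathbb Q\in\mathcal P_p(\Xi)$ and every $N\ge1$,*

$$W_p(\mathbb Q,\mathbb P)\le C_p\,N^{\kappa_p}\max\big\{\theta_p(\mathbb Q,\mathbb P),\ \varepsilon_N^{\theta_p}(1/5)\big\},$$

*where the radius is that of samples from $\mathbb P$.*

The proof rests on the fact that sampling noise constrains dual potentials. If a nearly optimal potential had too large a spread under $\mathbb P$, its empirical mean would fluctuate by more than coverage allows. This yields a weak $L^2$ bound on the potential. We then cut the potential into dyadic layers and bound each layer by $\theta_p$.

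### 2.2 Variance case

**Theorem 3.** *There is an absolute constant $C$ such that, for every Polish space $\Xi$, all $\mathbb P,\mathbb Q\in\mathcal P_2(\Xi)$ and every $N\ge1$,*

$$W_2(\mathbb Q,\mathbb P)\le C\,N^{1/4}\max\big\{\Gamma(\mathbb Q,\mathbb P),\ \varepsilon_N^{\Gamma}(1/5)\big\}.$$

### 2.3 Choice of Wasserstein radius

**Corollary 1.** *Let $0<\beta\le1/5$ and $N\ge1$. For every $\mathbb P\in\mathcal P_p(\Xi)$,*

$$C_p^{-1}N^{-\kappa_p}\,\varepsilon_N^{W_p}(\beta)\le\varepsilon_N^{\theta_p}(\beta)\le\varepsilon_N^{W_p}(\beta).$$

*For every $\mathbb P\in\mathcal P_2(\Xi)$,*

$$C^{-1}N^{-1/4}\,\varepsilon_N^{W_2}(\beta)\le\varepsilon_N^{\Gamma}(\beta)\le\varepsilon_N^{W_2}(\beta).$$

*Furthermore, any data-dependent radius $\widehat\varepsilon$ with $\Pr(\theta_p(\widehat{\mathbb P}_N,\mathbb P)\le\widehat\varepsilon)\ge1-\beta$ satisfies $\widehat\varepsilon\ge C_p^{-1}N^{-\kappa_p}\varepsilon_N^{W_p}(1/5)$ with probability at least $1/5-\beta$.*

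These bounds concern simultaneous coverage of all Lipschitz losses. They do not exclude a smaller radius for a particular pair $F,G$, or for feasibility of the optimizer alone.

## 3 A snowflake distribution

Assouad [1, Proposition 4.4] proved that if $s>1$ and $n>s$ is an integer, there are $h:[0,1]\to\mathbb R^n$ and $L\geq1$ such that

$$L^{-1}|a-b|^{1/s}\le\|h(a)-h(b)\|\le L|a-b|^{1/s}\qquad(a,b\in[0,1]). \tag{3}$$

Let $\mathbb P$ be the image of the uniform distribution under $h$. It has compact support and does not depend on $N$.

**Theorem 4.** *Let $1<s\le p$ and $n>s$. There are $c,C'>0$ such that, for all $N\ge1$ and $0<\beta\le1/5$,*

$$\varepsilon_N^{W_p}(\beta)\ge c\,N^{-\frac1{2s}},\qquad \varepsilon_N^{\theta_p}(\beta)\le C'\beta^{-1}N^{-\frac1{2p}-\frac1{2sq}}.$$

*In particular, for $s=p$ and fixed $\beta$,*

$$\varepsilon_N^{W_p}(\beta)\asymp N^{-\frac1{2p}},\qquad \varepsilon_N^{\theta_p}(\beta)\asymp N^{-\frac1{2p}-\kappa_p}.$$

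Theorem 2 is therefore sharp up to its constant on $\mathbb R^n$ for $n>p$. For general $s$, the ratio of the two radii is at least of order $N^{(s-1)/(2ps)}$. Letting $s\uparrow p$ shows that the exponent $\kappa_p$ is also optimal when $n=p$. For $p=2$, the exponent $1/8$ is thus optimal in every dimension $n\ge2$. On the line, $\theta_p=W_p$.

**Impact on feasibility.** Take $p=s=2$, fix $\beta\le 1/5$, and suppose that the margin

$$\tau:=\sup_{x\in\mathcal X}\frac{\mathbb E_{\mathbb P}[G(x,\xi)]-\mu}{\gamma_{x,G}}$$

is positive and finite. The constraint in (2) reads $\widehat{\mathbb P}_N[G(x,\cdot)]-\varepsilon\gamma_{x,G}\ge\mu$. With probability at least $1-\beta$, the empirical margin differs from $\tau$ by at most $\varepsilon_N^{\theta_2}$. On this event:

- With radius $\varepsilon_N^{\theta_2}$, problem (2) is feasible once $2\varepsilon_N^{\theta_2}<\tau$. This takes $O(1+\tau^{-8/3})$ observations.
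- With radius $\varepsilon_N^{W_2}$, it is infeasible while $\varepsilon_N^{W_2}>\tau+\varepsilon_N^{\theta_2}$. This holds for $N_0\le N\le c_0\tau^{-4}$, where $N_0$ and $c_0>0$ do not depend on $\tau$.

## 4 A two-point distribution

The factor $N^{1/4}$ in Theorem 3 is attained on the line.

**Proposition 1.** *Let $\mathbb P=\frac12(\delta_0+\delta_1)$ on $\mathbb R$ and fix $0<\beta\le1/5$. Then $\varepsilon_N^{W_2}(\beta)\asymp N^{-1/4}$ and $\varepsilon_N^{\Gamma}(\beta)\asymp N^{-1/2}$.*

Here $\varepsilon_N^{\theta_2}=\varepsilon_N^{W_2}$. The whole gain comes from requiring only two moments, whereas the gain in Section 3 keeps the full law of every loss.

## 5 Conclusions and future work

At confidence at least $4/5$, the radius of [7, Lemma 1] can be reduced by a factor of order $N^{(p-1)/(2p^2)}$ for some distributions without losing coverage of any Lipschitz loss. No distribution allows a larger order. For coverage of means and variances with $p=2$, the corresponding factor is $N^{1/4}$.

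We have not optimized the constants or the level $4/5$. We also leave open the best exponent in dimensions $2\le n<p$, and whether the order $N^{1/8}$ is attained up to a constant in the plane.

## A Proofs of Lemmas and Theorems

Section A.1 proves Lemma 1, and Section A.2 contains two auxiliary estimates. Section A.3 gives the main step, a tail bound for dual potentials. Section A.4 derives the lower bounds, and Section A.5 treats the examples.

### A.1 Proof of Lemma 1

*Proof (Lemma 1).* Applying $f\in\Lambda$ to both coordinates of a coupling does not increase its cost, so $\theta_p\le W_p$.

For real random variables $Z,Z'$, the Cauchy–Schwarz inequality gives

$$\mathbb E(Z-Z')^2\ge(\mathbb EZ-\mathbb EZ')^2+(\sigma(Z)-\sigma(Z'))^2.$$

This is the one-dimensional bound of Gelbrich [11], and it implies $\Gamma\le\theta_2$. Given $Z$, equality can be achieved with any prescribed mean and variance of $Z'$. Indeed, take a nondecreasing affine function of $Z$, or any variable with these moments if $Z$ is constant. Items 1 and 2 follow because the functions $F(x,\cdot)/\gamma_{x,F}$ range over $\Lambda$.

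For item 3, fix $\xi_0\in\Xi$. The suprema in Definition 2 may be restricted to functions with $f(\xi_0)=0$. Since $\Xi$ is separable, this class contains a countable set $\{f_k\}_{k\ge0}$ that is sequentially dense for pointwise convergence. As $|f|\le d(\cdot,\xi_0)$, dominated convergence allows us to restrict the suprema to the $f_k$. Take $F(x,\cdot)=f_{\lfloor|x|\rfloor}$. ∎

### A.2 Two auxiliary estimates

The first estimate shows that $\theta_p$ controls transport when displacements up to $r$ are free. Adding the contributions of nested cuts is an idea of Nash-Williams [13] for electrical networks.

**Lemma 2.** *For $\mathbb P,\mathbb Q\in\mathcal P_p(\Xi)$ and $r>0$, there is a coupling $\pi$ of $\mathbb P$ and $\mathbb Q$ with*

$$\int(d(x,y)-r)_+\,d\pi\le r^{1-p}\,\theta_p(\mathbb Q,\mathbb P)^p.$$

*Proof.* Let $u,v$ be bounded and continuous with $v(y)-u(x)\le(d(x,y)-r)_+$. By Theorem 1, it suffices to bound $\mathbb Q[v]-\mathbb P[u]$.

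The function $\delta(t):=(\mathbb Q(v>t)-\mathbb P(u>t))_+$ has bounded support, and $\mathbb Q[v]-\mathbb P[u]\le\int_{\mathbb R}\delta(t)\,dt$. Averaging over translates of $r\mathbb Z$ gives levels $t_k=t_0+kr$, $1\le k\le K$, such that

$$r\sum_{k=1}^K\delta(t_k)\ge\mathbb Q[v]-\mathbb P[u].$$

Put $A_k:=\{v>t_k\}$. With the convention $d(z,\emptyset)=\infty$, define

$$f(z):=\max\Big\{0,\ \max_{1\le j\le K}\big(jr-d(z,A_j)\big)\Big\}.$$

Then $f\in\Lambda$ and $f\ge kr$ on $A_k$. If $f(z)>(k-1)r$, there are $j\ge k$ and $y\in A_j$ with $d(z,y)<(j-k+1)r$. In that case $u(z)>t_j-(j-k)r=t_k$.

Hence any coupling $(Z,Z')$ of $f_\#\mathbb P$ and $f_\#\mathbb Q$ gives probability at least $\delta(t_k)$ to the event $\{Z\le(k-1)r,\ Z'\ge kr\}$. If exactly $i$ of these events occur, then $|Z'-Z|^p\ge(ir)^p\ge ir^p$. Therefore

$$\theta_p(\mathbb Q,\mathbb P)^p\ge r^p\sum_k\delta(t_k)\ge r^{p-1}\big(\mathbb Q[v]-\mathbb P[u]\big).\qquad∎$$

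**Lemma 3.** *Let $t>0$. Suppose that $|g-\mathbb P[g]|\le t$ and that $\sigma^2:=\mathrm{Var}_{\mathbb P}[g]\ge t^2/(N+3)$. Then*

$$\Pr\Big(|\widehat{\mathbb P}_N[g]-\mathbb P[g]|>\frac{\sigma}{5\sqrt N}\Big)\ge0.23.$$

*Proof.* The sum $S=\sum_i(g(\widehat\xi_i)-\mathbb P[g])$ satisfies $\mathbb ES^2=N\sigma^2$ and

$$\mathbb ES^4\le Nt^2\sigma^2+3N(N-1)\sigma^4\le4N^2\sigma^4.$$

The Paley–Zygmund inequality gives $\Pr(S^2>N\sigma^2/25)\ge(24/25)^2/4>0.23$. ∎

### A.3 Tails of dual potentials under coverage

Call a pair $(u,v)$ of bounded Borel functions *admissible* if $v(y)-u(x)\le d(x,y)^p$ for all $x,y$. An admissible pair satisfies $v\le u$. If $T:\mathbb R\to\mathbb R$ is nondecreasing and $1$-Lipschitz, then $(T\circ u,T\circ v)$ is again admissible.

Write $\mathrm{cl}_t(z):=\max\{-t,\min\{z,t\}\}$ and $b_p:=2^{-p}(1-2^{-1/p})^p$.

**Proposition 2.** *Let $\varepsilon\ge0$, and let $\mathcal A\subseteq\mathcal P_p(\Xi)$ satisfy $\Pr(\widehat{\mathbb P}_N\in\mathcal A)\ge4/5$ and*

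$$\big|\|f\|_{L^p(\mathbb Q)}-\|f\|_{L^p(\mathbb P)}\big|\le\varepsilon\qquad(\mathbb Q\in\mathcal A,\ f\in\Lambda). \tag{4}$$

*Then $w:=\sup_{\mathbb Q\in\mathcal A}W_p(\mathbb Q,\mathbb P)$ is finite. Suppose that $w>0$, and put*

$$H:=300\sqrt N\,w^p,\qquad R:=2H\sqrt{N+1}.$$

*There are $\mathbb Q\in\mathcal A$ and an admissible pair $(\phi,\psi)$ with values in $[-R,R]$ such that*

$$\mathbb Q[\psi]-\mathbb P[\phi]\ge2b_pw^p-2(2\varepsilon)^p, \tag{5}$$

$$\mathbb P(|\phi|\ge t)\le8H^2/t^2\qquad(t>0). \tag{6}$$

*Proof.* Applying (4) to $d(\cdot,\xi_0)$ gives $w\le2\|d(\cdot,\xi_0)\|_{L^p(\mathbb P)}+\varepsilon<\infty$. By weak duality, every admissible pair and every $\mathbb Q\in\mathcal A$ satisfy

$$\mathbb Q[v]-\mathbb P[u]\le w^p,\qquad \mathbb P[v]-\mathbb Q[u]\le w^p. \tag{7}$$

*Step 1: a pair with a small gap $u-v$.* We pass to a mixture, in the spirit of the linear interpolation used by Peyre [16]. Choose $\mathbb Q\in\mathcal A$ with $W_p(\mathbb Q,\mathbb P)>w/2$, and put $\mathbb M=(\mathbb P+\mathbb Q)/2$.

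Leaving half of the mass in place shows that $W_p(\mathbb M,\mathbb Q)\le2^{-1/p}W_p(\mathbb P,\mathbb Q)$. The triangle inequality then gives $W_p(\mathbb M,\mathbb P)^p>b_pw^p$. By Theorem 1, there is an admissible pair $(u,v)$ with

$$2b_pw^p<2(\mathbb M[v]-\mathbb P[u])=(\mathbb Q[v]-\mathbb P[u])-\mathbb P[u-v].$$

Using $u\ge v$ and (7), we obtain

$$\mathbb Q[v]-\mathbb P[u]\ge2b_pw^p,\qquad \mathbb P[u-v]\le w^p. \tag{8}$$

Subtracting the same constant from $u$ and $v$, we may assume that $0$ is a median of $u$ under $\mathbb P$.

*Step 2: the tail bound.* Let $t>0$ and suppose that $a:=\mathbb P(u\ge t)\ge1/(N+1)$. Put $T(z)=\min\{z_+,t\}$ and $g=T\circ u$. Note that $0\le g-T\circ v\le u-v$.

On the event $\{\widehat{\mathbb P}_N\in\mathcal A\}$, apply (7) to $(g,T\circ v)$ and $\widehat{\mathbb P}_N$. Together with (8), this gives

$$\mathbb P[g]-\widehat{\mathbb P}_N[g]\le2w^p,\qquad \widehat{\mathbb P}_N[g]-\mathbb P[g]\le w^p+\widehat{\mathbb P}_N[u-v].$$

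By Markov's inequality, $\widehat{\mathbb P}_N[u-v]>40w^p$ has probability at most $1/40$. Thus

$$\Pr\big(|\widehat{\mathbb P}_N[g]-\mathbb P[g]|>41w^p\big)\le\tfrac15+\tfrac1{40}<0.23. \tag{9}$$

On the other hand, $g$ takes values in $[0,t]$, with $\mathbb P(g=0)\ge1/2$ and $\mathbb P(g=t)=a\le1/2$. Hence

$$\mathrm{Var}_{\mathbb P}[g]\ge\min_{z\in\mathbb R}\Big\{\frac{z^2}2+a(t-z)^2\Big\}=\frac{at^2}{1+2a}\ge\max\Big\{\frac{at^2}2,\ \frac{t^2}{N+3}\Big\}.$$

Lemma 3 and (9) force $t\sqrt a\le205\sqrt{2N}\,w^p\le H$.

The same argument with $T(z)=\max\{\min\{z,0\},-t\}$ treats the lower tail. So, for either sign,

$$\mathbb P(\pm u\ge t)\le\max\Big\{\frac{H^2}{t^2},\ \frac1{N+1}\Big\}. \tag{10}$$

Set $\phi=\mathrm{cl}_R\circ u$ and $\psi=\mathrm{cl}_R\circ v$. For $t\le R$ we have $1/(N+1)\le4H^2/t^2$, so (6) follows from (10). For $t>R$ it is trivial.

*Step 3: the cost of truncation.* Let $B$ be a Borel set with $\mathbb P(B)^N>1/5$. With positive probability, $\widehat{\mathbb P}_N\in\mathcal A$ and the whole sample lies in $B$. Apply (4) to $d(\cdot,B)$, first with such a sample and then with $\mathbb Q$. We get

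$$\|d(\cdot,B)\|_{L^p(\mathbb P)}\le\varepsilon,\qquad \|d(\cdot,B)\|_{L^p(\mathbb Q)}\le2\varepsilon. \tag{11}$$

We use this for $B_1=\{u\le R\}$ and $B_2=\{v\ge-R\}$. By (10),

$$\mathbb P(B_1)^N\ge\Big(\frac N{N+1}\Big)^N\ge e^{-1}>\frac15.$$

By (8) and (10),

$$\mathbb P(\Xi\setminus B_2)\le\mathbb P(u\le-R/2)+\mathbb P(u-v>R/2)\le\frac1{N+1}+\frac1{300N}.$$

Since $z\mapsto z^N$ is $N$-Lipschitz on $[0,1]$, we have $\mathbb P(B_2)^N\ge e^{-1}-1/300>1/5$. Thus (11) applies to both sets.

Admissibility gives

$$v-\psi\le(v-R)_+\le d(\cdot,B_1)^p,\qquad \phi-u\le(-R-u)_+\le d(\cdot,B_2)^p.$$

Integrate the first inequality against $\mathbb Q$ and the second against $\mathbb P$. Then (8) and (11) yield (5). ∎

### A.4 Proofs of Theorems 2 and 3 and Corollary 1

The decomposition into dyadic layers is the truncation method used for Sobolev inequalities, see [2].

*Proof (Theorem 2).* Let $\varepsilon\ge\varepsilon_N^{\theta_p}(1/5)$ and $\mathcal A=\{\mathbb Q\in\mathcal P_p(\Xi):\theta_p(\mathbb Q,\mathbb P)\le\varepsilon\}$. Condition (4) holds because $\|f\|_{L^p(\mathbb Q)}=W_p(f_\#\mathbb Q,\delta_0)$.

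It suffices to prove $w\le C_pN^{\kappa_p}\varepsilon$, and we may assume $w>0$. Take $\mathbb Q,\phi,\psi$ from Proposition 2.

Put $t_k=2^kH$, and let $K$ be the first integer with $t_K\ge R$. Then $2^K\le4\sqrt{N+1}\le6\sqrt N$. Define

$$T_0=\mathrm{cl}_{t_0},\qquad T_k=\mathrm{cl}_{t_k}-\mathrm{cl}_{t_{k-1}}\quad(1\le k\le K).$$

Each $T_k$ is nondecreasing and $1$-Lipschitz, with oscillation at most $2t_k$. For $k\ge1$ it vanishes on $[-t_k/2,t_k/2]$. The sum of the $T_k$ is the identity on $[-R,R]$.

Define $r$ by $512(2r)^p=b_pw^p$, and put $r_k=3^{k/p}r$. For $k\le K$,

$$(2r_k)^p\le3^kw^p\le2^k\cdot6\sqrt N\,w^p\le t_k/4. \tag{12}$$

Let $E_0=\Xi$ and $E_k=\{|\phi|\ge t_k/4\}$ for $k\ge1$. By (6), $\mathbb P(E_k)\le128\cdot4^{-k}$ for all $k$. We claim that

$$T_k(\psi(y))-T_k(\phi(x))\le(2r_k)^p\,\mathbf 1_{E_k}(x)+2(2t_k)^{1/q}\,(d(x,y)-r_k)_+. \tag{13}$$

Write $d=d(x,y)$. The left side is at most $\min\{d^p,2t_k\}$. There are three cases.

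- If $d>2r_k$, this minimum is at most $(2t_k)^{1/q}d$, and $d\le2(d-r_k)$.
- If $d\le2r_k$ and $x\in E_k$, it is at most $(2r_k)^p$.
- If $d\le2r_k$ and $x\notin E_k$, then $k\ge1$ and $T_k(\phi(x))=0$. By (12), $\psi(y)\le\phi(x)+(2r_k)^p<t_k/2$, so $T_k(\psi(y))\le0$.

This proves (13). Integrate it against the coupling that Lemma 2 provides for $r_k$:

$$\mathbb Q[T_k\circ\psi]-\mathbb P[T_k\circ\phi]\le128(2r)^p\Big(\frac34\Big)^k+2(2H)^{1/q}r^{1-p}\varepsilon^p\Big(\frac23\Big)^{k/q}.$$

Summing over $k$ and using (5), we obtain

$$2b_pw^p-2(2\varepsilon)^p\le b_pw^p+\frac{2(2H)^{1/q}r^{1-p}}{1-(2/3)^{1/q}}\,\varepsilon^p.$$

Now $H^{1/q}=300^{1/q}N^{1/(2q)}w^{p-1}$, and $w/r$ depends only on $p$. Therefore $w^p\le C_p^p\,N^{1/(2q)}\varepsilon^p$ for a constant $C_p$ depending only on $p$. ∎

*Proof (Theorem 3).* Let $p=2$, $\varepsilon\ge\varepsilon_N^\Gamma(1/5)$ and $\mathcal A=\{\mathbb Q\in\mathcal P_2(\Xi):\Gamma(\mathbb Q,\mathbb P)\le\varepsilon\}$. Condition (4) holds because $\|f\|_{L^2(\mathbb Q)}$ is the Euclidean norm of $(\mathbb Q[f],\sigma_{\mathbb Q}(f))$.

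Assume $w>0$ and apply Proposition 2. Integrating (6) gives $\mathbb P[|\phi|]\le2\sqrt8\,H\le6H$.

Write $\phi=\phi_+-\phi_-$ and $\psi=\psi_+-\psi_-$. Admissibility implies

$$\psi_+(y)\le\phi_+(x)+d(x,y)^2,\qquad \phi_-(x)\le\psi_-(y)+d(x,y)^2.$$

Hence the $1$-Lipschitz functions

$$f_1(z)=\inf_x\big\{\sqrt{\phi_+(x)}+d(x,z)\big\},\qquad f_2(z)=\inf_y\big\{\sqrt{\psi_-(y)}+d(z,y)\big\}$$

satisfy $\sqrt{\psi_+}\le f_1\le\sqrt{\phi_+}$ and $\sqrt{\phi_-}\le f_2\le\sqrt{\psi_-}$. Applying (4) to them gives

$$\sqrt{\mathbb Q[\psi_+]}\le\sqrt{\mathbb P[\phi_+]}+\varepsilon,\qquad \sqrt{\mathbb Q[\psi_-]}\ge\sqrt{\mathbb P[\phi_-]}-\varepsilon.$$

Consequently,

$$\mathbb Q[\psi]-\mathbb P[\phi]\le2\varepsilon\sqrt{\mathbb P[\phi_+]}+2\varepsilon\sqrt{\mathbb P[\phi_-]}+\varepsilon^2\le4\varepsilon\sqrt{6H}+\varepsilon^2.$$

By (5), $2b_2w^2\le9\varepsilon^2+4\sqrt{1800}\,N^{1/4}\varepsilon w$. It follows that $w\le CN^{1/4}\varepsilon$. ∎

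*Proof (Corollary 1).* The upper bounds follow from Lemma 1.

Since $\beta\le1/5$, we have $\varepsilon_N^{\theta_p}(\beta)\ge\varepsilon_N^{\theta_p}(1/5)$. On the event $\{\theta_p(\widehat{\mathbb P}_N,\mathbb P)\le\varepsilon_N^{\theta_p}(\beta)\}$, Theorem 2 therefore gives

$$W_p(\widehat{\mathbb P}_N,\mathbb P)\le C_pN^{\kappa_p}\varepsilon_N^{\theta_p}(\beta).$$

This event has probability at least $1-\beta$, which proves the first lower bound. The second follows from Theorem 3 in the same way.

Finally, $\theta_p(\widehat{\mathbb P}_N,\mathbb P)\ge\varepsilon_N^{\theta_p}(1/5)$ with probability at least $1/5$. Intersecting this event with $\{\theta_p(\widehat{\mathbb P}_N,\mathbb P)\le\widehat\varepsilon\}$ and using the first lower bound gives the last claim. ∎

### A.5 Proofs of Theorem 4 and Proposition 1

The dyadic histograms below are standard in the study of empirical measures, see [9,18]. We track their $W_1$ and $W_\infty$ increments separately.

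*Proof (Theorem 4).* By (3), at the cost of a factor $L$, we may work on $[0,1]$ with the metric $|a-b|^{1/s}$. Let $\mathbb U$ be the uniform distribution and $\widehat{\mathbb U}_N$ its empirical distribution. The constants $C'$ below depend only on $p$ and $s$ and may change from line to line.

*Lower bound.* Let $\bar a$ be the sample mean. Since $p/s\ge1$, Jensen's inequality gives

$$W_p(\widehat{\mathbb U}_N,\mathbb U)\ge|\bar a-1/2|^{1/s}.$$

Apply Lemma 3 with $t=1/2$ and $\sigma^2=1/12$. It gives $|\bar a-1/2|>1/(5\sqrt{12N})$ with probability greater than $1/5$. This proves the bound on $\varepsilon_N^{W_p}(\beta)$.

*Upper bound.* For compactly supported distributions on the usual real line, the monotone coupling is optimal for $W_1$, $W_p$ and $W_\infty$ simultaneously. So $W_p^p\le W_1W_\infty^{p-1}$ there. Pushing forward by $f\in\Lambda$ increases neither $W_1$ nor $W_\infty$. Hence, on our space,

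$$\theta_p\le W_1^{1/p}\,W_\infty^{1/q}. \tag{14}$$

Let $\mathbb U_j$ be uniform within each dyadic interval of length $2^{-j}$, with the same mass on it as $\widehat{\mathbb U}_N$. Then $\mathbb U_0=\mathbb U$ and $W_\infty(\mathbb U_j,\widehat{\mathbb U}_N)\le2^{-j/s}$. The triangle inequality for $\theta_p$ gives

$$\theta_p(\widehat{\mathbb U}_N,\mathbb U)\le\sum_{j\ge0}\theta_p(\mathbb U_j,\mathbb U_{j+1}). \tag{15}$$

Fix $j$ and put $\ell=2^{-j}$. For a dyadic interval $I$ of length $\ell$, let $N_I$ be the number of observations in $I$. Let $D_I$ be the number in its left half minus the number in its right half. Given $N_I$, the variable $D_I$ is a sum of $N_I$ independent random signs.

We can pass from $\mathbb U_j$ to $\mathbb U_{j+1}$ by moving mass $|D_I|/(2N)$ inside each $I$. Since $\mathbb E|D_I|\le\sqrt{N\ell}$,

$$\mathbb E\,W_1(\mathbb U_j,\mathbb U_{j+1})\le\ell^{\frac1s-\frac12}N^{-\frac12}. \tag{16}$$

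Alternatively, use the monotone coupling inside each $I$ with $N_I\ge1$. The two normalized quantile functions differ by at most $\ell|D_I|/(2N_I)$. Thus

$$W_\infty(\mathbb U_j,\mathbb U_{j+1})\le(\ell Y)^{1/s},\qquad Y:=\max_{I:\,N_I\ge1}\frac{|D_I|}{N_I}.$$

Let $k=\lceil p\rceil$. Khintchine's inequality gives $\mathbb E[D_I^{2k}\mid N_I]\le C'N_I^k$. Since $N_I$ is binomial with parameters $N$ and $\ell$,

$$\mathbb E\big[N_I^{-k}\mathbf 1_{\{N_I\ge1\}}\big]\le(k+1)!\ \mathbb E\,\frac1{(N_I+1)\cdots(N_I+k)}\le(k+1)!\,\frac{N!}{(N+k)!}\,\ell^{-k}\le\frac{(k+1)!}{(N\ell)^k}.$$

Summing over the $1/\ell$ intervals gives $\mathbb EY^{2k}\le C'\ell^{-1}(N\ell)^{-k}$. By Jensen's inequality,

$$\mathbb E\,W_\infty(\mathbb U_j,\mathbb U_{j+1})\le C'\big(\ell^{\frac12-\frac1{2k}}N^{-\frac12}\big)^{1/s}. \tag{17}$$

Combining (14), (16) and (17) with Hölder's inequality, we get

$$\mathbb E\,\theta_p(\mathbb U_j,\mathbb U_{j+1})\le C'\ell^{\eta}N^{-\frac1{2p}-\frac1{2sq}}.$$

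Because $s\le p\le k$, the exponent $\eta$ satisfies

$$p\eta=\frac1s-\frac12+\frac{p-1}s\Big(\frac12-\frac1{2k}\Big)\ge\frac1p-\frac12+\frac{(p-1)^2}{2p^2}=\frac1{2p^2}>0.$$

So the expectations of the terms in (15) are bounded by a geometric series. Markov's inequality gives the bound on $\varepsilon_N^{\theta_p}(\beta)$.

For $s=p$, the two reverse inequalities follow from the bounds just proved and Corollary 1. ∎

*Proof (Proposition 1).* Let $\Delta=|\widehat{\mathbb P}_N(\{1\})-1/2|$. Then $W_2(\widehat{\mathbb P}_N,\mathbb P)=\sqrt\Delta$.

For $f\in\Lambda$, the two means differ by at most $\Delta$, with equality for the identity. The two standard deviations differ by at most $1/2-\sqrt{1/4-\Delta^2}\le\Delta$. Hence

$$\Delta\le\Gamma(\widehat{\mathbb P}_N,\mathbb P)\le\sqrt2\,\Delta.$$

By Lemma 3 with $t=\sigma=1/2$ and by Chebyshev's inequality, the $(1-\beta)$-quantile of $\Delta$ lies between $1/(10\sqrt N)$ and $1/(2\sqrt{\beta N})$. Both claims follow. ∎
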